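\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}

\title{A Gaussian Comparison Theorem for Training Deep Networks\\ with as Many Samples as Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the training dynamics of nonlinear networks of any depth, with widths proportional to the input dimension $n$ and with order $n^2$ Gaussian samples. The networks are centered, and all weight matrices are trained for a fixed number of steps by a first-order method that keeps their spectral norms bounded. We prove that the weights can be coupled to those of a data-free process, which moves in a Gaussian random landscape and depends on the architecture only through the covariance of the network output. For Gaussian initial and teacher weights, we compute this covariance explicitly and obtain dimension-free dynamic mean-field (DMF) equations for the training error, the test error and the weight spectra. The proof rests on an exact formula for the law of one sample given the training trajectory and the other samples.
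\end{abstract}

\section{Introduction}
How a neural network changes during training is a basic question of learning theory. Exact answers exist mainly in two limits. In the first, the number of hidden units is fixed while the dimension and the sample size grow together \cite{CCM,GTMKZ}. Panahi \cite{Panahi} derived the dynamic mean-field (DMF) equations of this limit from a Gaussian comparison theorem, and noted that they may break down when the number of units grows with the problem. In the second, the width grows while the dataset stays fixed \cite{YH,BP}. Neither limit describes a wide network trained on about as many samples as it has parameters. For deep networks in this \emph{interpolation regime}, there is a replica theory of the Bayes-optimal student \cite{Barbier}, but we know of no theory of training, even a heuristic one.

The usual tools meet two obstacles in this regime. A single forward pass multiplies the data matrix by order $n$ vectors, so the algorithm no longer sees a low-rank part of it. Moreover, the inputs of the hidden layers are not Gaussian and depend on the whole dataset. We overcome both by conditioning on the trajectory and treating one sample as the unknown. Our contributions are as follows:
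\begin{enumerate}[wide,labelindent=0pt]
\item We prove a comparison theorem (Theorem \ref{thm:main}) for any depth, any teacher and any initialization. It couples the trained weights to an alternative process that contains no data, and it describes the training and test outputs by a scalar recursion.
\item The comparison uses a small Gaussian perturbation of the gradients. We show that it can be removed (Corollary \ref{cor:zero}).
\item For Gaussian initial and teacher weights, we give an explicit formula for the output covariance and deduce a dimension-free DMF limit, expressed through free probability (Theorem \ref{thm:DMF}).
\item We apply the limit to a student that starts independently of a deep teacher. It can learn only one quadratic form of the teacher. The rest of the teacher acts exactly as Gaussian noise (Corollary \ref{cor:cold}).
\end{enumerate}
The results require a bounded loss derivative and iterates of bounded spectral norm. They cover projected gradient descent, but not unconstrained gradient descent.

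\section{Problem formulation}\label{sec:problem}
The depth $N$, the number of steps $L$ and a radius $R$ are fixed. The input dimension $n=n_0$ tends to infinity. The widths $n_k$ and the sample size $m$ are such that $\kappa_k=n_k/n$ and $m/n^2$ have positive finite limits. Constants $C,c>0$ do not depend on $n$.

For a vector $g$, we write $\|g\|$ for the Euclidean norm and $|g|_p=(\frac1n\sum_j|g_j|^p)^{1/p}$. For a matrix or a tuple of matrices, $\|A\|_p$ is the $|\cdot|_p$ norm of the vector of all singular values. Thus $\|\cdot\|_\infty$ is the spectral norm. Its dual is $\|\cdot\|_1$ under the inner product $\langle A,B\rangle=\frac1n\sum_k\Tr A_k^\top B_k$. All gradients in the weights refer to this inner product.

\subsection{Network and Data Model}
The weights are $\theta=(W_1,\dots,W_N)$ with $W_k\in\R^{n_k\times n_{k-1}}$, and $\cB=\{\|\theta\|_\infty\le R\}$. The activations $\varphi_k$, with derivatives $\dot\varphi_k$, act entrywise. For $x\sim\mathcal N(0,I_n)$, set $h^0=x$, $\beta^N=\one$ and
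\begin{gather}
z^k=W_kh^{k-1},\qquad h^k=\varphi_k(z^k)-\E_x\varphi_k(z^k),\nonumber\\
a^k=\E_x[\dot\varphi_k(z^k)\odot\beta^k],\qquad \beta^{k-1}=W_k^\top\big(\dot\varphi_k(z^k)\odot\beta^k-a^k\big),\nonumber\\
f(\theta,x)=\frac1{\sqrt n}\Big(\one^\top h^N-\sum_{k=1}^N(a^k)^\top z^k\Big).\label{eq:net}
\end{gather}
Then $\E_xf=0$ and $\sqrt n\,\nabla_xf=\beta^0$. This is a multilayer perceptron whose forward and backward signals are centered, in the spirit of \cite{RVL}. The centering uses no labels, and $\nabla f$ denotes the full gradient of \eqref{eq:net} in $\theta$. If $\varphi_1,\dots,\varphi_{N-1}$ are odd, such as $\tanh$, and $\varphi_N$ is even, then all centering terms vanish except the mean of the output. In that case $f$ is an ordinary network with an output bias.

The dataset consists of $m$ independent pairs with $x_i\sim\mathcal N(0,I_n)$ and $y_i\sim P(\cdot\mid f(\theta(0),x_i))$. Here $\theta(0)\in\cB$ is a teacher, and the labels lie in a fixed Euclidean space.

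\subsection{Training Algorithms}
A \emph{standard noise} is a tuple $\Gamma$ shaped like $\theta$, with independent $\mathcal N(0,n/m)$ entries. It satisfies $\langle\Gamma,V\rangle\sim\mathcal N(0,\|V\|_2^2/m)$, and all moments of $\|\Gamma\|_\infty$ are bounded. Starting from $\theta(1)\in\cB$, the \emph{original dynamics} is, for $l\in[L]$,
\begin{gather}
p_i(l)=f(\theta(l),x_i),\qquad \omega_i(l)=\omega_l(p_i(1),\dots,p_i(l);y_i),\nonumber\\
q(l)=\frac1m\sum_{i=1}^m\omega_i(l)\nabla f(\theta(l),x_i)+\sigma\Gamma(l),\qquad \theta(l+1)=\theta_{l+1}(q(1),\dots,q(l)),\label{eq:orig}
\end{gather}
with $\sigma\ge0$ and independent standard noises $\Gamma(l)$. The same samples are used at every step. If $\omega_l$ is the derivative of a loss, then $q(l)$ is the gradient of the empirical risk plus noise. Unless stated otherwise, $\theta(0)$ and $\theta(1)$ are arbitrary deterministic sequences.

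\begin{assum}\label{as}
The activations, the label channel and the maps $\omega_l$ do not depend on $n$, and:
\begin{enumerate}[label=(\roman*),nosep]
\item The $\varphi_k$ are smooth. Each derivative of order at least two is bounded, and so is $\dot\varphi_k$ for $k<N$.
\item The $\omega_l$ are bounded and Lipschitz. For every bounded $1$-Lipschitz $\psi$, the map $u\mapsto\int\psi\,\dd P(\cdot\mid u)$ is $C$-Lipschitz.
\item The maps $\theta_l$ take values in $\cB$. They are uniformly continuous from $\|\cdot\|_1$ to $\|\cdot\|_2$, uniformly in $n$.
\end{enumerate}
\end{assum}

Condition (ii) covers logistic and probit labels, regression with or without noise, and the logistic and Huber losses. For (iii), let $\varrho$ be odd, bounded, nondecreasing and Lipschitz, and let $\varrho(A)$ apply it to the singular values of $A$. This map is the Lipschitz gradient of a convex function, so
\[
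\|\varrho(A)-\varrho(B)\|_2^2\le C\langle\varrho(A)-\varrho(B),A-B\rangle\le C\|A-B\|_1 .
\]
We call an algorithm \emph{spectral} if each $\theta_l$ is built layerwise from $\theta(1)$ and the $q(\mu)$ by fixed linear combinations and such maps, with every $q(\mu)$ passing through at least one of them. Spectral algorithms satisfy (iii) for a suitable $R$. One example is projected gradient descent, $\theta(l+1)=\varrho(\theta(l)-\eta q(l))$ with $\varrho$ the truncation at $R$. Momentum and weight decay may be added. Another is the Muon method \cite{Muon} with a smoothed sign. Condition (iii) also allows Lipschitz entrywise processing between two spectral truncations.

\section{Main Result}\label{sec:main}
The architecture enters our result only through the function
\[
K(\theta,\theta')=\E_x[f(\theta,x)f(\theta',x)].
\]
We write $\nabla_1K,\nabla_2K$ for its two gradients and $\partial_Vf=\langle\nabla f,V\rangle$. The operator $\Sigma=\nabla_1\nabla_2K$ is given by $\langle V,\Sigma(\theta,\theta')V'\rangle=\E_x[\partial_Vf(\theta,x)\,\partial_{V'}f(\theta',x)]$.

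\subsection{Alternative Process}
Let $\sigma>0$. The alternative process depends on four deterministic kernels $V_\theta,V_\omega,B_\theta,B_\omega$, each indexed by two times. Its weights start from $\bar\theta(0)=\theta(0)$, $\bar\theta(1)=\theta(1)$ and follow $\bar\theta(l+1)=\theta_{l+1}(\bar q(1),\dots,\bar q(l))$, where
\begin{equation}\label{eq:alt}
\bar q(l)=\sum_{\mu=0}^lB_\theta(\mu,l)\nabla_1K(\bar\theta(l),\bar\theta(\mu))+\frac1{\sqrt m}\nabla H_l(\bar\theta(l))+\sigma\bar\Gamma(l).
\end{equation}
The $H_l$ are smooth, centered, jointly Gaussian fields with $\E[H_l(\theta)H_\mu(\theta')]=V_\omega(l,\mu)K(\theta,\theta')$. They are independent of the standard noises $\bar\Gamma(l)$. One training sample is represented by the scalar \emph{characteristic dynamics}
\begin{equation}\label{eq:char}
\bar p(l)=\xi(l)+\sum_{\mu=1}^{l-1}B_\omega(\mu,l)\bar\omega(\mu),\qquad \bar\omega(l)=\omega_l(\bar p(1),\dots,\bar p(l);\bar y),
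\end{equation}
where $(\xi(0),\xi(1),\dots)\sim\mathcal N(0,V_\theta)$ and $\bar y\sim P(\cdot\mid\xi(0))$. The kernels are determined by
\begin{gather}
V_\theta(l,\mu)=\E K(\bar\theta(l),\bar\theta(\mu)),\qquad
B_\omega(\mu,l)=\sigma^{-1}\E\langle\nabla_2K(\bar\theta(l),\bar\theta(\mu)),\bar\Gamma(\mu)\rangle,\label{eq:k1}\\
V_\omega(l,\mu)=\E[\bar\omega(l)\bar\omega(\mu)],\qquad
\sum_{\mu=0}^lV_\theta(\nu,\mu)B_\theta(\mu,l)=\E[\xi(\nu)\bar\omega(l)]\quad(0\le\nu\le l).\label{eq:k2}
\end{gather}
For $B_\theta$ we take the solution of least norm. By Stein's identity, this norm is at most the Lipschitz constant of $\xi\mapsto\E[\bar\omega(l)\mid\xi]$. The definition is sequential: $\bar\theta(l)$ gives \eqref{eq:k1} at time $l$, then \eqref{eq:char} gives \eqref{eq:k2}, and then \eqref{eq:alt} gives $\bar\theta(l+1)$. By Lemma \ref{lem:one} below, the kernels are bounded uniformly in $n$.

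The fields can be eliminated. For any trajectory $\theta(\cdot)$, define
\begin{equation}\label{eq:eC}
e(l)=\sum_{\mu=0}^lB_\theta(\mu,l)\nabla_1K(\theta(l),\theta(\mu)),\qquad
\sC(l,\mu)=V_\omega(l,\mu)\Sigma(\theta(l),\theta(\mu))+\sigma^2\delta_{l\mu}I .
\end{equation}
For a horizon $T$, we regard $\sC\succeq\sigma^2I$ as a block operator over the times $1,\dots,T$. The subscript $<$ denotes the times before $T$, and $\sS=\sC_{TT}-\sC_{T<}\sC_{<<}^{-1}\sC_{<T}$. Bars denote evaluation along $\bar\theta$. Each $\bar\theta(l)$ is a function of earlier observations, so successive Gaussian conditioning gives
\begin{gather}
\bar U_T:=\sigma^{-1}\E\big[(\bar\Gamma(l))_{l\le T}\mid\bar q(1),\dots,\bar q(T)\big]=\bar\sC^{-1}(\bar q-\bar e),\nonumber\\
\bar q(T)=\bar e(T)+\bar\sC_{T<}\bar U_{T-1}+\bar\sS^{1/2}G(T),\label{eq:seq}
\end{gather}
where the $G(T)$ are independent standard noises.

\subsection{Main Theorem}
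\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold and let $\sigma>0$. The original and alternative dynamics can be coupled so that
\begin{equation}\label{eq:m1}
\E\|\theta(l)-\bar\theta(l)\|_2\to0\qquad(l\le L+1).
\end{equation}
Moreover, let $\psi$ be bounded and Lipschitz, and let $(x,y)$ be a fresh sample. Then
\begin{align}
\E\Big|\frac1m\sum_i\psi(p_i(1),\dots,p_i(L),y_i)-\E\psi(\bar p(1),\dots,\bar p(L),\bar y)\Big|&\to0,\label{eq:m2}\\
\E\Big|\E_{x,y}\psi(f(\theta(1),x),\dots,f(\theta(L),x),y)-\E\psi(\xi(1),\dots,\xi(L),\bar y)\Big|&\to0.\label{eq:m3}
\end{align}
\end{theorem}

In our normalization, a weight matrix with entries of order $n^{-1/2}$ has norm of order one, and so does a gradient step. The theorem is therefore not a linearization around $\theta(1)$. The gap between training and test behavior is carried by the kernel $B_\omega$. Formally substituting a linear model, for which $K$ is an inner product, turns \eqref{eq:alt}--\eqref{eq:k2} into DMF equations of the form found in \cite{Panahi}.

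\subsection{Elimination of $\sigma$}
\begin{cor}\label{cor:zero}
Run the original dynamics without noise and the alternative process with noise level $\sigma$. Then, for suitable couplings, the left sides of \eqref{eq:m1}--\eqref{eq:m3} vanish under $\lim_{\sigma\to0}\limsup_{n\to\infty}$.
\end{cor}

\section{Dynamic Mean Field Limit in Large Problems}\label{sec:DMF}
The function $K$ is still an $n$-dimensional integral. We now replace it by an explicit function $K_\star$ of finitely many traces.

\subsection{The Explicit Covariance}
For a square matrix, $\tau(A)$ is the trace divided by the size, and $\mathring A=A-\tau(A)I$. For a function of Gaussian variables, $\Pi_r$ removes its Hermite components of degree less than $r$. Primes mark quantities that belong to $\theta'$.

The \emph{forward recursion} starts from $C_0=I$ and sets
\begin{equation}\label{eq:fwd}
Q_k=W_kC_{k-1}W_k'^\top,\qquad C_k=c_kc_k'Q_k+\rho_kI .
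\end{equation}
Here $(Z_k,Z_k')$ is a centered Gaussian pair with $\E Z_kZ_k'=\tau(Q_k)$, and
\[
c_k=\E\dot\varphi_k(Z_k),\qquad \phi_k(z)=\varphi_k(z)-\E\varphi_k(Z_k)-c_kz,\qquad \rho_k=\E[\phi_k(Z_k)\phi_k'(Z_k')].
\]
Covariances within one network are always obtained by setting $\theta'=\theta$.

The \emph{backward recursion} starts from $S_N=0$ and $\Psi_N(z,v)=\varphi_N(z)$. With $T_k=c_k\mathring S_k$, extend $(Z_k,Z'_k)$ to a centered Gaussian vector $(Z_k,Y_k,Z_k',Y_k')$ by
\begin{equation}\label{eq:ZY}
\E Y_kZ_k'=\tau(T_kQ_k),\qquad \E Z_kY_k'=\tau(Q_kT_k'),\qquad \E Y_kY_k'=\tau(T_kQ_kT_k'),
\end{equation}
and set
\begin{gather}
\Psi_k(z,v)=\tfrac12\tau(S_k)\big(\varphi_k(z)-\E\varphi_k(Z_k)\big)^2+\phi_k(z)v\qquad(k<N),\nonumber\\
\gamma_k=\E\,\partial_z^2\Psi_k(Z_k,Y_k),\qquad S_{k-1}=W_k^\top(c_kT_k+\gamma_kI)W_k .\label{eq:bwd}
\end{gather}
Finally, define
\begin{equation}\label{eq:Kstar}
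K_\star(\theta,\theta')=\tfrac12\tau(S_0S_0')+\sum_{k=1}^N\kappa_k\Big(\tfrac12\rho_k^2\,\tau(\mathring S_k\mathring S_k')+\E\big[\Pi_3\Psi_k(Z_k,Y_k)\,\Pi_3\Psi_k'(Z_k',Y_k')\big]\Big).
\end{equation}

For any finite set of weights, the block matrices $(C_k(\theta_a,\theta_b))_{a,b}$ are positive semidefinite, by induction on $k$. Hence the Gaussian vectors exist jointly, and $K_\star$ is a covariance function by the Schur product theorem. Price's formula expresses the derivative of a Gaussian expectation in its covariance as another Gaussian expectation. It shows that $K_\star$ is smooth, even where the covariances degenerate. Its derivatives are finite sums of products of derivatives of normalized traces, with coefficients that are continuous functions of such traces.

\subsection{The Limit}
A \emph{polynomial} is a fixed linear combination of products of independent standard noise matrices and their transposes, composed consistently with the layers. Polynomials have bounded spectral norm with probability tending to one. Their normalized traces converge to moments of free circular elements, which are finite sums over non-crossing pairings \cite{MS}. A random matrix $A$ is \emph{tame} if, for every $\epsilon>0$, some polynomial is within $\epsilon$ of $A$ in $\|\cdot\|_2$ with probability tending to one.

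The \emph{DMF process} $(\theta_\star,q_\star,U_\star)$ is the recursion \eqref{eq:eC}--\eqref{eq:seq} with $K_\star$ in place of $K$. Its kernels are given by \eqref{eq:char}, \eqref{eq:k2} and
\begin{equation}\label{eq:klim}
V_\theta(l,\mu)=\lim_nK_\star(\theta_\star(l),\theta_\star(\mu)),\qquad
B_\omega(\mu,l)=\lim_n\langle\nabla_2K_\star(\theta_\star(l),\theta_\star(\mu)),U_{\star,l-1}(\mu)\rangle .
\end{equation}

\begin{theorem}\label{thm:DMF}
Let Assumption \ref{as} hold and let the algorithm be spectral. Let $\theta(0),\theta(1)$ be the projections on $\cB$ of polynomials that are independent of the inputs, the label noise and the gradient noise.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\sigma>0$, the DMF process is tame, and the limits \eqref{eq:klim} exist in probability and are deterministic. Theorem \ref{thm:main} holds with the DMF process and its kernels in place of the alternative process.
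\item For $\sigma\ge0$, the training and test averages in \eqref{eq:m2}--\eqref{eq:m3} converge in probability to constants. So do the normalized traces of all products of weight matrices and their transposes that are consistent with the layers. The constants at $\sigma=0$ are the limits of those at $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:DMF}.
\end{proof}
Since the process is tame, one obtains these constants by running it with free circular elements in place of the Gaussian matrices. The dimensions enter only through the limits of $\kappa_k$ and $m/n^2$. The initialization may be correlated with the teacher.

\section{Proof of Theorem \ref{thm:main}}
We show that the linear identity $\bar q-\bar e=\bar\sC\bar U_T$ from \eqref{eq:seq} characterizes the alternative process, and that the original dynamics satisfies it approximately.

\subsection{Estimates on the Network}
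Let $\mathcal T=\cB\times\{\|V\|_\infty\le1\}$. For $u=(\theta,V)\in\mathcal T$, let $F_u(x)$ denote either $f(\theta,x)$ or $\partial_Vf(\theta,x)$. In a difference $F_u-F_{u'}$, both terms are of the same kind. The next two lemmas are proved in Appendices \ref{app:one} and \ref{app:stab}.

\begin{lemma}[One input]\label{lem:one}
The following hold uniformly over $\cB$ and $\mathcal T$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\Phi$ be $K$, or a derivative of $K$ of fixed order along directions of spectral norm at most one. Then $|\Phi|+\|\nabla\Phi\|_4\le C$.
\item The variables $F_u(x)$ are centered and have bounded moments. Any fixed number of them converge jointly to a Gaussian vector along any sequence on which their covariance converges.
\item $\Tr\Sigma(\theta,\theta)^2\le Cm$ and $\Var_x(\|\nabla f(\theta,x)\|_2^2/m)\to0$.
\item For all $p\ge2$, $\|F_u-F_{u'}\|_{L^p}\le C\sqrt{p\|u-u'\|_2}+Cpn^{-c}$.
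\end{enumerate}
\end{lemma}

By (a) and duality, if $\Sigma,\nabla_1K$ and $\tilde\Sigma,\nabla_1\tilde K$ are evaluated at points at $\|\cdot\|_2$-distance $\epsilon$, then
\begin{equation}\label{eq:Sb}
\begin{gathered}
\|\Sigma V\|_4\le C\|V\|_\infty,\qquad \|\Sigma V\|_1\le C\|V\|_2,\\
\|(\Sigma-\tilde\Sigma)V\|_1\le C\epsilon\|V\|_\infty,\qquad \|\nabla_1K-\nabla_1\tilde K\|_1\le C\epsilon .
\end{gathered}
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For fixed $s\in(0,\frac12)$, the $L^2$ norm of
\[
\Omega(s)=\sup_{u,\ |I|\le sm}\frac1m\sum_{i\in I}|F_u(x_i)|+\sup_{\|u-u'\|_2\le s}\frac1m\sum_{i}|F_u(x_i)-F_{u'}(x_i)|
\]
is at most $C\sqrt{s\log(1/s)}+o(1)$.
\item Consider two coupled runs of \eqref{eq:orig}. Suppose that the data and noises of each have a bounded density with respect to their true law. Suppose also that, in probability, the datasets differ in $o(m)$ samples and the terms $\sigma\Gamma(l)$ differ by $o(1)$ in $\|\cdot\|_2$. Then $\|\theta(l)-\theta'(l)\|_2$ and $\frac1m\sum_i|p_i(l)-p_i'(l)|$ vanish in probability.
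\item The variables $K(\theta(l),\theta(\mu))$ and $\langle\nabla_2K(\theta(l),\theta(\mu)),\Gamma(\mu)\rangle$, and the training average in \eqref{eq:m2}, differ from their means by $o(1)$ in probability.
\end{enumerate}
\end{lemma}

\subsection{A Comparison Lemma}
A \emph{noisy process} is an integrable process $q(l)=\mathfrak q(l)+\sigma\Gamma(l)$ in which the standard noise $\Gamma(l)$ is independent of $\mathfrak q(1),\dots,\mathfrak q(l)$ and the earlier noises. Its weights are given by the maps $\theta_l$. We define $e,\sC$ by \eqref{eq:eC}, with the kernels of the alternative process, and
\[
U_T=\sigma^{-1}\E[(\Gamma(l))_{l\le T}\mid q(1),\dots,q(T)].
\]
By Jensen's inequality, all moments of $\|U_T\|_\infty$ are bounded. Write $A\approx B$ for $\E\|A-B\|_1\to0$. The \emph{matching condition} at horizon $T$ is
\begin{equation}\label{eq:match}
q-e\approx\sC U_T\qquad\text{on the times }1,\dots,T.
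\end{equation}

\begin{lemma}\label{lem:comp}
Let a noisy process satisfy \eqref{eq:match}. Then every coupling with $q(l)\approx\bar q(l)$ for $l<T$ extends to one with $q(T)\approx\bar q(T)$ and $\E\|U_T-\bar U_T\|_2\to0$.
\end{lemma}
\begin{proof}
Condition on both pasts. Let $\pi$ be the density of $q(T)$ given its own past. Differentiating the Gaussian convolution gives $\nabla\log\pi=-mU_T(T)$. By \eqref{eq:seq}, the conditional law of $\bar q(T)$ is $\nu=\mathcal N(b,\bar\sS/m)$ with $b=\bar e(T)+\bar\sC_{T<}\bar U_{T-1}$.

Let $P_t$ be the Ornstein--Uhlenbeck semigroup of $\nu$, with generator $\mathcal LF=\frac1m\Tr(\bar\sS\nabla^2F)-\langle q-b,\nabla F\rangle$. If $F$ is $1$-Lipschitz for $\|\cdot\|_1$, then $\|\nabla P_tF\|_\infty\le e^{-t}$. Integration by parts gives
\[
\E_\nu F-\E_\pi F=\int_0^\infty\E_\pi\langle\bar\sS U_T(T)-(q(T)-b),\nabla P_tF\rangle\,\dd t\le\E_\pi\|q(T)-b-\bar\sS U_T(T)\|_1 .
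\]
By Kantorovich duality, it suffices to show that $q(T)-b\approx\bar\sS U_T(T)$.

By Assumption \ref{as}(iii), $\|\theta(l)-\bar\theta(l)\|_2\to0$ in probability for $l\le T$. So \eqref{eq:Sb} and \eqref{eq:match} give $q-\bar e\approx\bar\sC U_T$. Put $\Delta=U_T-(\bar U_{T-1},0)$. Subtracting \eqref{eq:seq} at horizon $T-1$, we obtain
\[
w:=(\bar\sC\Delta)_<\approx0,\qquad q(T)-b\approx(\bar\sC\Delta)_T=\bar\sS U_T(T)+\bar\sC_{T<}\bar\sC_{<<}^{-1}w .
\]
We have $\|w\|_4\le C\|\Delta\|_\infty$ and $\|w\|_2\le\|w\|_1^{1/3}\|w\|_4^{2/3}$, so $\E\|w\|_2\to0$. By \eqref{eq:Sb}, the last term has $\|\cdot\|_1$ norm at most $C\sigma^{-2}\|w\|_2$. This gives the coupling.

Under this coupling, $\bar\sC(U_T-\bar U_T)\approx0$. The last claim follows from
\[
\sigma^2\|U_T-\bar U_T\|_2^2\le\|\bar\sC(U_T-\bar U_T)\|_1\|U_T-\bar U_T\|_\infty.\qedhere
\]
\end{proof}

\subsection{Verifying the Matching Condition}
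\begin{lemma}\label{lem:match}
Suppose that the original dynamics satisfies, in probability and for all $l\le T$,
\begin{equation}\label{eq:order}
\begin{aligned}
K(\theta(l),\theta(\mu))-V_\theta(l,\mu)&\to0&&(0\le\mu\le l),\\
\sigma^{-1}\langle\nabla_2K(\theta(l),\theta(\mu)),\Gamma(\mu)\rangle-B_\omega(\mu,l)&\to0&&(1\le\mu<l).
\end{aligned}
\end{equation}
Then it satisfies \eqref{eq:match}. Moreover, $\E\psi(p_m(1),\dots,p_m(T),y_m)-\E\psi(\bar p(1),\dots,\bar p(T),\bar y)\to0$ for bounded Lipschitz $\psi$.
\end{lemma}
\begin{proof}
We may pass to a subsequence on which the kernels converge. The limits still satisfy \eqref{eq:k2}.

\emph{Step 1: the likelihood of one sample.} Let $\bP$ be the joint law of the data and $q(1),\dots,q(T)$. Let $\bP^0$ be the same law when the term $i=m$ is omitted from \eqref{eq:orig}. Let $\mathcal F$ be generated by the $q(\mu)$ and the first $m-1$ samples, and define the $\mathcal F$-measurable matrices
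\[
D(\mu)=\sigma^{-2}\Big(q(\mu)-\frac1m\sum_{i<m}\omega_i(\mu)\nabla f(\theta(\mu),x_i)\Big).
\]
Abbreviate $f_\mu=f(\theta(\mu),x_m)$, $w_\mu=\omega_m(\mu)$ and $g_\mu=\langle\nabla f_\mu,D(\mu)\rangle$. Dividing the Gaussian transition densities gives the exact formula
\begin{equation}\label{eq:LR}
\frac{\dd\bP}{\dd\bP^0}=\exp\sum_{\mu=1}^T\Big(w_\mu g_\mu-\frac{w_\mu^2}{2\sigma^2}\frac{\|\nabla f_\mu\|_2^2}{m}\Big).
\end{equation}

\emph{Step 2: the limit under $\bP^0$.} Fix $l\le T$ and a function $V$ of $q(1),\dots,q(T)$ with $\|V\|_\infty\le1$. Set $g=\langle\nabla f_l,V\rangle$ and $F=(f_0,\dots,f_T,g_1,\dots,g_T,g)$. Let $\mathsf c$ be the $\mathcal F$-measurable covariance matrix of $F$ for a fresh input. Its entries include
\begin{equation}\label{eq:cs}
\begin{aligned}
\mathsf c(f_\nu,f_\mu)&=K(\theta(\nu),\theta(\mu)),&\quad \mathsf c(f_\nu,g_\mu)&=\langle\nabla_2K(\theta(\nu),\theta(\mu)),D(\mu)\rangle,\\
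\mathsf c(g,f_\mu)&=\langle V,\nabla_1K(\theta(l),\theta(\mu))\rangle,& \mathsf c(g,g_\mu)&=\langle V,\Sigma(\theta(l),\theta(\mu))D(\mu)\rangle .
\end{aligned}
\end{equation}
Under $\bP^0$, the last sample is independent of $\mathcal F$. Also, $D(\mu)=\Gamma(\mu)/\sigma$ is independent of $\theta(1),\dots,\theta(\mu)$ and $D(1),\dots,D(\mu-1)$. Computing variances in $\Gamma(\mu)$ with Lemma \ref{lem:one}(a,c), we get, in probability,
\begin{equation}\label{eq:causal}
\mathsf c(f_\nu,g_\mu)\to0\ \ (\nu\le\mu),\qquad \mathsf c(g_\nu,g_\mu)\to0\ \ (\nu<\mu),\qquad \mathsf c(g_\mu,g_\mu)-\frac{\|\nabla f_\mu\|_2^2}{\sigma^2m}\to0 .
\end{equation}
For the last relation, both terms concentrate at $\Tr\Sigma(\theta(\mu),\theta(\mu))/(\sigma^2m)$.

The variables $\mathsf c$ and $\|D(\mu)\|_\infty$ are tight. By Lemma \ref{lem:one}(b), along a further subsequence, $(\mathsf c,F,y_m)$ converges in law to a triple with $F\sim\mathcal N(0,\mathsf c)$ given $\mathsf c$. Jointly with it, \eqref{eq:LR} converges to
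\[
\mathcal E=\exp\sum_\mu\big(w_\mu g_\mu-\tfrac12w_\mu^2\,\mathsf c(g_\mu,g_\mu)\big).
\]

\emph{Step 3: the limit under $\bP$.} Condition on $\mathsf c$ in the limit. By \eqref{eq:causal}, the $g_\mu$ are independent. Write $F$ as its regression on them plus an independent residual. Again by \eqref{eq:causal}, $f_\mu$ involves only the residual and $g_1,\dots,g_{\mu-1}$. So $w_\mu$ is predictable and $\mathcal E$ has mean one. Under the law tilted by $\mathcal E$, the variables $g_\mu-w_\mu\mathsf c(g_\mu,g_\mu)$ take the place of the $g_\mu$. That is,
\begin{equation}\label{eq:shift}
F=\tilde F+\sum_{\mu=1}^Tw_\mu\,\mathsf c(F,g_\mu),\qquad \tilde F\sim\mathcal N(0,\mathsf c).
\end{equation}
Since $\E\mathcal E=1$, Le Cam's lemmas \cite[Chapter 6]{vdV} show that $\bP$ is contiguous to $\bP^0$, and that under $\bP$ the triple converges to this tilted law.

Under $\bP$, the difference $D(\mu)-\Gamma(\mu)/\sigma=w_\mu\nabla f_\mu/(\sigma^2m)$ vanishes in $\|\cdot\|_2$, in probability, by contiguity. So we may replace $D(\mu)$ by $\Gamma(\mu)/\sigma$ in \eqref{eq:cs}. By \eqref{eq:order}, the $f$-coordinates of \eqref{eq:shift} are now the characteristic dynamics \eqref{eq:char}. This proves the second claim. The last coordinate of \eqref{eq:shift}, Gaussian regression and \eqref{eq:k2} give
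\[
\E[w_lg\mid\mathsf c]=\sum_{\mu=0}^lB_\theta(\mu,l)\,\mathsf c(g,f_\mu)+\sum_{\mu=1}^TV_\omega(l,\mu)\,\mathsf c(g,g_\mu).
\]

\emph{Step 4: summing over the samples.} The samples are exchangeable under $\bP$, so $\E[w_lg]=\E\langle V,q(l)-\sigma\Gamma(l)\rangle$ at finite $n$. Exchangeability also gives
\[
\E(|g|-M)_+\le\E\Omega(s)+\E(2\Omega(s)/s-M)_+,
\]
by separating the $\lfloor sm\rfloor$ largest terms. Hence $g$ is uniformly integrable by Lemma \ref{lem:stab}(a). After the replacement of $D$, the entries \eqref{eq:cs} are bounded in $L^2$. Taking expectations, we conclude that
\[
\E\Big\langle V,\ q(l)-e(l)-\sum_{\mu\le T}\sC(l,\mu)\Gamma(\mu)/\sigma\Big\rangle\to0 .
\]
Conditioning on the $q(\mu)$ replaces $\Gamma/\sigma$ by $U_T$. Choosing the maximizing $V$ gives \eqref{eq:match}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:zero}}
We construct, by induction on $T$, a coupling with $q(l)\approx\bar q(l)$ for $l\le T$ and $\E\|U_T-\bar U_T\|_2\to0$. Suppose that it exists at horizon $T-1$. Then \eqref{eq:m1} holds for $l\le T$. For $\mu<l\le T$,
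\[
\sigma^{-1}\E\langle\nabla_2K(\theta(l),\theta(\mu)),\Gamma(\mu)\rangle=\E\langle\nabla_2K(\theta(l),\theta(\mu)),U_{T-1}(\mu)\rangle,
\]
and the same identity holds for the alternative process. By Lemma \ref{lem:one}(a), the expressions in \eqref{eq:order} therefore have vanishing means. Lemma \ref{lem:stab}(c) gives \eqref{eq:order}, Lemma \ref{lem:match} gives \eqref{eq:match}, and Lemma \ref{lem:comp} completes the induction.

Relation \eqref{eq:m2} follows from Lemmas \ref{lem:match} and \ref{lem:stab}(c). Relation \eqref{eq:m3} follows from \eqref{eq:order} and Lemma \ref{lem:one}(b). For Corollary \ref{cor:zero}, apply Lemma \ref{lem:stab}(b) to two runs on the same data, with noise levels $0$ and an arbitrary sequence $\sigma_n\to0$. The test outputs of these runs are close by Lemma \ref{lem:one}(d).\qed

\section{Example: Learning a Deep Teacher from a Random Start}
\subsection{One quadratic layer}
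Let $N=1$ and $\varphi_1(z)=z^2/2$. Then $S_0=W^\top W$ and $K=K_\star=\frac12\tau(S_0S_0')$. The fields are linear in $S_0$, and \eqref{eq:alt} becomes
\[
\bar q(l)=\bar W(l)\Big(\Xi(l)+\sum_{\mu=0}^lB_\theta(\mu,l)\bar W(\mu)^\top\bar W(\mu)\Big)+\sigma\bar\Gamma(l).
\]
The $\Xi(l)$ are Gaussian orthogonal ensemble matrices whose off-diagonal entries have time covariance $nV_\omega/m$. Martin, Biroli and Bach \cite{MBB} derived equations of this form non-rigorously for a Gaussian surrogate of the data, and conjectured them for the network. Theorem \ref{thm:main} proves their discrete-time form under Assumption \ref{as}.

\subsection{Any depth}
Unrolling \eqref{eq:bwd} shows that $S_0(\theta)$ is a linear combination of the matrices $(W_k\cdots W_1)^\top(W_k\cdots W_1)$. Let
\[
\Delta(\theta)=K_\star(\theta,\theta)-\tfrac12\|S_0(\theta)\|_2^2\ge0
\]
be the output variance that this quadratic form leaves unexplained.

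\begin{cor}\label{cor:cold}
In Theorem \ref{thm:DMF}, let $\theta(0),\theta(1)$ be projections of independent multiples of standard noises. Then the DMF process depends on the teacher only through $S_0(\theta(0))$ and $\Delta(\theta(0))$. For every $\sigma\ge0$ and $1\le l\le L+1$, in probability,
\[
\E_x\big(f(\theta(l),x)-f(\theta(0),x)\big)^2=\tfrac12\|S_0(\theta(l))-S_0(\theta(0))\|_2^2+\Delta(\theta(l))+\Delta(\theta(0))+o(1).
\]
\end{cor}
\begin{proof}
Let $\sigma>0$. For the pair $(\theta_\star(l),\theta(0))$, call $\tau(Q_k)$ and the traces in \eqref{eq:ZY} the cross traces. The sum over $k$ in \eqref{eq:Kstar} vanishes at least to second order in them. Suppose that they tend to zero at all times before $l$. Then, up to vanishing errors, $\theta_\star(l)$ depends on the teacher only through $S_0(\theta(0))$ and $\Delta(\theta(0))$.

These two quantities are unchanged by the symmetry $W_1(0)\to-W_1(0)$. If $\rho_1,\dots,\rho_{k-1}$ vanish, this symmetry changes the sign of the cross traces of layer $k$ at time $l$. Their limits are deterministic, hence zero, and so $\rho_k\to0$. Induction on $k$ and $l$ gives
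\[
K_\star(\theta_\star(l),\theta(0))=\tfrac12\tau\big(S_0(\theta_\star(l))S_0(\theta(0))\big)+o(1).
\]
Lemma \ref{lem:K} below gives the formula for $\theta_\star$. All its terms are Lipschitz on $\cB$, so it transfers to $\theta$ by Theorem \ref{thm:DMF}, and to $\sigma=0$ by Lemma \ref{lem:stab}(b).
\end{proof}

Thus no fixed number of steps brings the test error below $\Delta(\theta(0))$, whatever the depth and the limit of $m/n^2$. This is a dynamical counterpart of the unspecialized phase predicted in \cite{Barbier}.

\section{Literature review}
\begin{description}[style=unboxed,leftmargin=0cm]
\item[Asymptotic Regimes] With finitely many units and $m\asymp n$, DMF equations have been proved through message passing, Gaussian conditioning, coupling and cavity arguments \cite{CCM,GTMKZ,Reeves,DGPZ}. Narrow deep networks are covered in \cite{HI}. At proportional width and $m\asymp n$, the first one or two steps of a two-layer network are analyzed in \cite{Ba,MH}. For $m\asymp n^2$, static predictions exist for quadratic networks \cite{Maillard} and for deep ones \cite{Barbier}. The dynamical results there concern one hidden layer: the quadratic model of \cite{MBB}, message passing for quadratic sensing \cite{NLS}, and one-pass stochastic gradient descent \cite{ZBG}.

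\item[Gaussian Comparison] Panahi \cite{Panahi} and Bosch \cite{Bosch} compare whole trajectories by interpolation, when the Gaussian data act on finitely many vectors. We take from \cite{Panahi} the format of an alternative process regularized by $\sigma$. Montanari and Urbani \cite{MU} introduced the replacement of a network by a Gaussian field of equal covariance, as an approximation for two-layer networks. Theorem \ref{thm:main} makes a description of this type exact in our regime.

\item[Tools] Girsanov's formula was used for spin glass dynamics by Ben Arous and Guionnet \cite{BG}, who average over Gaussian disorder and apply large deviations. We use it for one sample at a time, which needs only a finite-dimensional central limit theorem. That theorem is proved by the method of \cite{Chatterjee}. The forward recursion \eqref{eq:fwd} is known from deep random features \cite{BPH,SCDL}. Our programs are modeled on tensor programs \cite{YH}, and Lemma \ref{lem:rule} uses the Haar conditioning of \cite{RSF}.
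\end{description}

\section{Concluding remarks}
In the interpolation regime, the data act on a deep network as a Gaussian landscape together with a memory term, and both are determined by $K$. The proof avoids any bound on the Hessian of the empirical risk: the injected noise measures the response, and its spectral norm is bounded automatically.

The price is a weak form of stability. We obtain no rate, and we cannot let $L$ grow or pass to continuous time. Removing the spectral constraint, or allowing the square loss, would require control of low-rank parts of the gradient that $\|\cdot\|_1$ does not detect. The time needed to get below the error floor of Corollary \ref{cor:cold} also remains open.

\begin{thebibliography}{99}\small
\bibitem{Ba} J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022.
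\bibitem{Barbier} J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk. Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. Probab. Theory Related Fields 102, 1995.
\bibitem{BP} B. Bordelon and C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.
\bibitem{Bosch} D. Bosch. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275.
\bibitem{BPH} D. Bosch, A. Panahi and B. Hassibi. Precise asymptotic analysis of deep random feature models. COLT, 2023.
\bibitem{CCM} M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab. Theory Related Fields 143, 2009.
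\bibitem{DGPZ} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573.
\bibitem{GTMKZ} C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborov\'a. Rigorous dynamical mean-field theory for stochastic gradient descent methods. SIAM J. Math. Data Sci. 6, 2024.
\bibitem{HI} Q. Han and M. Imaizumi. Precise gradient descent training dynamics for finite-width multi-layer neural networks. Preprint, 2025.
\bibitem{Muon} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{Maillard} A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborov\'a. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. NeurIPS, 2024.
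\bibitem{MBB} S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
\bibitem{MS} J. Mingo and R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{MH} B. Moniri and H. Hassani. Feature learning in linear-width two-layer networks: Two vs. one step of gradient descent. arXiv:2605.17767.
\bibitem{MU} A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
\bibitem{NLS} D. T. Nguyen, Y. M. Lu and S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.
\bibitem{Panahi} A. Panahi. A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310.
\bibitem{RVL} T. Raiko, H. Valpola and Y. LeCun. Deep learning made easier by linear transformations in perceptrons. AISTATS, 2012.
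\bibitem{RSF} S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. IEEE Trans. Inform. Theory 65, 2019.
\bibitem{Reeves} G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
\bibitem{SCDL} D. Schr\"oder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.
\bibitem{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{YH} G. Yang and E. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
\bibitem{ZBG} S. Zhou, J. Barbier and S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:one}}\label{app:one}
In this appendix the weights are deterministic and $\E$ averages over the inputs. Let $x_t=tx+\sqrt{1-t^2}\,\tilde x$, with $\tilde x$ an independent copy of $x$, and let $J$ denote the Jacobian in the input. We use the Gaussian Poincar\'e inequality in $L^p$, $p\ge2$, and the Gaussian covariance formula:
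\begin{equation}\label{eq:gauss}
\|F-\E F\|_{L^p}\le C\sqrt p\,\big\|\|\nabla_xF\|\big\|_{L^p},\qquad \Cov(g,g')=\int_0^1\E[Jg(x)\,Jg'(x_t)^\top]\,\dd t .
\end{equation}

\subsection{Programs}
A \emph{program} starts from finitely many independent standard Gaussian vectors of dimension $\Theta(n)$. It applies a fixed number of operations of two kinds:
\begin{enumerate}[label=(P\arabic*),nosep]
\item $g\mapsto A(g-\E g)$, with $\|A\|_\infty\le C$;
\item a fixed smooth function, whose derivatives all have polynomial growth, applied entrywise to several vectors. Constant functions are allowed.
\end{enumerate}
The vectors $z^k,h^k,\beta^k$ are program vectors. So is the derivative of any program vector with respect to its matrices along a bounded direction. In particular, $\sqrt n\,\nabla_xF_u$ is a program vector. The Jacobian of a program vector is a finite sum of \emph{words}: products of the matrices $A$ and of diagonal matrices of program vectors.

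Every program vector satisfies
\begin{equation}\label{eq:mom}
(\E|g|_p^p)^{1/p}+(\E\|Jg\|_p^p)^{1/p}\le Cp^C\qquad(p\ge2).
\end{equation}
Indeed, (P2) preserves this bound by H\"older's inequality. For (P1), the Jacobian bound is immediate. The bound on the entries follows from \eqref{eq:gauss}, applied to each entry, and from $\frac1n\sum_j\|e_j^\top M\|^p\le\|M\|_p^p$. Using \eqref{eq:mom} with exponent $p+\log n$, we also get
\begin{equation}\label{eq:op}
\big\|\|Jg\|_\infty\big\|_{L^p}\le C(p+\log n)^C.
\end{equation}

\subsection{Derivatives of $K$ and Gaussian limits}
\emph{Part (a).} Consider $\Phi=\frac1n\E\one^\top g$ as a function of the matrices of a program. By backpropagation, each occurrence $A(v-\E v)$ of a matrix contributes $\Cov(v^*,v)$ to the gradient in $A$, where $v^*$ is the adjoint vector of that operation. Adjoint vectors are program vectors: the adjoint of (P1) is $v^*\mapsto A^\top(v^*-\E v^*)$, and the adjoint of (P2) is an entrywise product. By \eqref{eq:gauss}, \eqref{eq:mom} and H\"older's inequality, $\|\nabla\Phi\|_4\le C$. Part (a) follows, because
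\begin{equation}\label{eq:Kint}
K(\theta,\theta')=\int_0^1\frac1n\E\big[\beta^0(\theta,x)^\top\beta^0(\theta',x_t)\big]\,\dd t
\end{equation}
and its directional derivatives are integrals of such functions, with bounds uniform in $t$.

\emph{Part (b).} Differentiating $\E f=0$ gives $\E F_u=0$. The moments are bounded by \eqref{eq:gauss} and \eqref{eq:mom}. For a vector $F=(F_a)$ of such variables and a smooth $\psi$, \eqref{eq:gauss} gives
\[
\E[F_a\psi(F)]=\sum_b\E[\partial_b\psi(F)\,\mathsf t_{ab}],\qquad \mathsf t_{ab}=\int_0^1\nabla_xF_b(x)^\top\nabla_xF_a(x_t)\,\dd t .
\]
The integrand has the form $\frac1n\one^\top g$ for a program vector $g$. By \eqref{eq:gauss} and \eqref{eq:op}, its variance is at most $C(\log n)^C/n$. Since $\E\mathsf t_{ab}=\Cov(F_a,F_b)$, every limit law satisfies the Gaussian Stein identity and is therefore Gaussian.

\emph{Part (c).} Let $\Gamma,\Gamma'$ be independent standard noises and let $\Sigma=\Sigma(\theta,\theta)$. By (a), $\Tr\Sigma^2/m=\E\|\Sigma\Gamma\|_2^2\le C$. Moreover, $\|\nabla f\|_2^2/m=\E_\Gamma(\partial_\Gamma f)^2$. By (b) and the convergence of moments, its variance in $x$ is
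\[
\E_{\Gamma,\Gamma'}\Cov_x\big((\partial_\Gamma f)^2,(\partial_{\Gamma'}f)^2\big)=2\E\langle\Gamma,\Sigma\Gamma'\rangle^2+o(1)=2\Tr\Sigma^2/m^2+o(1).
\]

\subsection{Tails}
\emph{Part (d), small $p$.} Let $v=\sqrt n\,\nabla_x(F_u-F_{u'})$. The function $\E|v|_2^2$ vanishes at $u=u'$. It has bounded gradient by the proof of (a), so $\E|v|_2^2\le C\|u-u'\|_2$. By \eqref{eq:gauss} and \eqref{eq:op},
\[
\big\||v|_2\big\|_{L^p}\le C\|u-u'\|_2^{1/2}+C(p+\log n)^C/\sqrt n .
\]
A second use of \eqref{eq:gauss} gives (d) for $p\le n^{c_0}$, with $c_0>0$ small.

\emph{Part (d), large $p$.} Let $M$ denote a power of $\log n$, which may change from line to line. For $p>n^{c_0}$, it suffices to show that
\begin{equation}\label{eq:subg}
\|F_u\|_{L^p}\le M\sqrt p\,\big(1+\sqrt{p/n}\big).
\end{equation}
For $F_u=f$, this follows from $\|\nabla_xf\|=|\beta^0|_2\le C(1+|x|_2)$.

For $F_u=\partial_Vf$, we first show that $\partial_Vz^k=v+r$, where $v$ is centered and $M$-Lipschitz in $x$, and $\|\|r\|\|_{L^p}\le M\sqrt p$. The vectors $z^k$ and $h^{k-1}$ are centered and $C$-Lipschitz. This settles $k=1$. For $k<N$,
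\[
\partial_Vz^{k+1}=V_{k+1}h^k+W_{k+1}(1-\E)\big[\dot\varphi_k(z^k)\odot(v+r)\big].
\]
Let $\tilde v$ be the entrywise truncation of $v$ at $M\log n$. The function $\|v-\tilde v\|$ is $M$-Lipschitz and has mean at most one. Hence $\dot\varphi_k(z^k)\odot(v-\tilde v+r)$ can be put in the new remainder. The term $\dot\varphi_k(z^k)\odot\tilde v$ is $CM\log n$-Lipschitz. This completes the induction.

Now $\partial_Vf$ is the centered version of
\[
n^{-1/2}\Big(\dot\varphi_N(z^N)^\top\partial_Vz^N-\sum_k(a^k)^\top\partial_Vz^k-\sum_k(\partial_Va^k)^\top z^k\Big),
\]
and $|a^k|_2+|\partial_Va^k|_2\le C$ by \eqref{eq:mom}. The terms containing a remainder are bounded by $C(1+|x|_2)\|r\|$. The others have gradient at most $M(1+|x|_2)$. This gives \eqref{eq:subg}.\qed

\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}
\emph{Part (a).} Consider at most $e^{Cjm}$ functions, $j\ge1$, each satisfying $\|F\|_{L^p}\le\epsilon\sqrt p+\delta p$ for all $p\ge2$. Bernstein's inequality and a union bound over the functions and the $2^m$ subsets give, for $s\le1$,
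\begin{equation}\label{eq:bern}
\Big\|\max_F\max_{|I|\le sm}\frac1m\sum_{i\in I}|F(x_i)|\Big\|_{L^2}\le C\big(\epsilon\sqrt{sj}+\delta j\big).
\end{equation}
The set $\mathcal T$ has dimension $O(m)$, so it has a $2^{-j}$-net in spectral norm with at most $e^{Cjm}$ points. We chain through these nets from $j_0=\lceil\log_2(1/s)\rceil$ to $j_1=C\log n$.

By Lemma \ref{lem:one}(d) and \eqref{eq:bern}, the links at level $j$ contribute $C(\sqrt{j2^{-j}}+jn^{-c})$. The error beyond $j_1$ vanishes, because $F_u(x)$ is Lipschitz in $u$ with constant $(n+\|x\|)^C$. At level $j_0$, apply \eqref{eq:bern} to the differences of net points at $\|\cdot\|_2$-distance at most $Cs$, summed over all samples. Apply it also to the net points themselves, summed over $sm$ samples, noting that $F_0=0$. Each contribution is at most $C\sqrt{sj_0}+o(1)$.

\emph{Part (b).} The densities are bounded, so (a) holds for both datasets, up to a constant. Suppose that $\|\theta(\mu)-\theta'(\mu)\|_2\to0$ for $\mu\le l$. By (a), $\frac1m\sum_i|p_i(\mu)-p'_i(\mu)|\to0$. Hence, for every $\epsilon>0$, only $o(m)$ samples have $|\omega_i(l)-\omega_i'(l)|>\epsilon$ or differ between the datasets.

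By the first term of $\Omega$, these samples contribute $o(1)$ to $\langle q(l)-q'(l),V\rangle$, uniformly over $\|V\|_\infty\le1$. The other samples contribute at most
\[
\frac\epsilon m\sum_i|\partial_Vf(\theta(l),x_i)|+\frac Cm\sum_i|\partial_Vf(\theta(l),x_i)-\partial_Vf(\theta'(l),x_i)| .
\]
By (a), this is $O(\epsilon)+o(1)$ in probability, uniformly in $V$. Thus $\|q(l)-q'(l)\|_1\to0$, and Assumption \ref{as}(iii) continues the induction.

\emph{Part (c).} Each listed variable is bounded in $L^2$. By (b) and Lemma \ref{lem:one}(a), its values on two runs as in (b) differ by $o(1)$. If it did not concentrate, then along a subsequence there would be two events of probability at least $\epsilon$ on which its values are $\epsilon$-separated.

Conditioned on either event, the law of the data and noises has density at most $1/\epsilon$ with respect to the true product law. Its relative entropy is at most $\log(1/\epsilon)$. Marton's transport inequality couples its data to true data so that $O(\sqrt m)$ samples differ on average. Given the data, Talagrand's inequality couples its noises to true noises at mean square $\|\cdot\|_2$-distance $O(1/m)$ \cite[Chapter 6]{Ledoux}. Gluing the couplings for the two events gives two runs as in (b), a contradiction.\qed

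\section{Proof of Theorem \ref{thm:DMF}}\label{app:DMF}
Limits in this appendix are in probability, and $g\simeq g'$ means $|g-g'|_2\to0$.

\subsection{Programs with polynomial matrices}
Consider a program whose vectors are assigned to layers and whose matrices are polynomials. The joint law of the matrices and inputs is invariant under independent rotations of the layers. We may therefore take independent Haar matrices $O_k$, and write each vector of layer $k$ as $O_k$ times a vector on which the unrotated matrices act. The following rules describe the program.

Each layer carries a centered Gaussian family, its \emph{local Gaussians}. It also carries a list of \emph{atoms}: functions $\chi$ of this family with $\Pi_2\chi=\chi$. To each atom we attach a Gaussian vector $[\chi]$. These vectors are independent of the matrices, the inputs and the vectors of other layers. Within a layer, $\E[\chi][\chi']^\top=\E(\chi\chi')I$.

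A \emph{form} in layer $k$ is a sum $v=\sum_\nu A_\nu[\chi_\nu]$ with polynomial $A_\nu$, plus polynomials applied to the inputs. Define
\[
v^\circ=v-\sum_{\chi_\nu\text{ in layer }k}\tau(A_\nu)[\chi_\nu],\qquad \hat v=Z(v^\circ)+\sum_{\chi_\nu\text{ in layer }k}\tau(A_\nu)\chi_\nu ,
\]
where traces are replaced by their limits. The local Gaussians $Z(\cdot)$ have covariance $\E Z(v^\circ)Z(w^\circ)=\lim(v^\circ)^\top w^\circ/n_k$.

Each program vector $g$ receives a constant $g_0$, a form $v$, and the \emph{local variable} $\hat g=g_0+\hat v$. Operation (P1) gives the constant $0$ and the form $Av$. For (P2) with a function $\psi$, take the Hermite decomposition
\[
\psi(\hat g_1,\dots,\hat g_r)=g_0+Z(w^\circ)+\chi .
\]
The result has constant $g_0$ and form $w^\circ+[\chi]$, where $\chi$ is a new atom.

\begin{lemma}\label{lem:rule}
Every program vector in layer $k$ satisfies $g\simeq g_0\one+O_kv$. For every word $M$, there is a polynomial $A$ with $\|\E_xM-A\|_2\to0$.
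\end{lemma}
\begin{proof}
Suppose first that $\E_xg\simeq g_0\one$ at every use of (P1). We reveal $O_k$ on one vector at a time and maintain the following property. For all atoms and forms met so far in operations (P2), the vectors $O_k[\chi]$ and $O_kv^\circ$ agree, up to $\simeq$, with the columns of an array whose rows are independent copies of the variables $\chi$ and $Z(v^\circ)$.

A new vector $v^\circ$ is asymptotically orthogonal to each $[\chi]$ of its layer, by the concentration of Gaussian quadratic forms. Subtract its limiting projection on the earlier vectors $w^\circ$. If the remainder is negligible, reveal nothing. Otherwise it is asymptotically orthogonal to the revealed subspace. Its image under $O_k$ is then, up to $\simeq$, uniform on a sphere in a subspace of bounded codimension, and can be coupled to a fresh Gaussian column. This realizes $Z(v^\circ)$.

The column of a new atom is asymptotically orthogonal to the columns of the local Gaussians, because $\Pi_2\chi=\chi$. Subtract its projection on the earlier atoms. The same argument, applied to $O_k^\top$, realizes $[\chi]$. Finally, entrywise functions preserve $\simeq$, since the program vectors and the columns are bounded in every norm $|\cdot|_p$. This proves the first claim under our supposition.

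We justify the supposition by induction on the height of the computation graph. Run the part of the program that produces $g$ on two independent sets of inputs, giving $g$ and $\tilde g$. By the rules, the local variables of the two copies are independent. The first claim for this program of smaller height, together with \eqref{eq:mom}, gives
\[
|\E_xg-g_0\one|_2^2=\tfrac1n\E_{x,\tilde x}(g-g_0\one)^\top(\tilde g-g_0\one)\to0 .
\]

For the second claim, add an independent Gaussian input $\zeta$. Then $M\zeta$ is a program vector, since vectors linear in $\zeta$ are already centered. By the rules, its form is $A\zeta$ plus terms containing atoms $\sum_r\psi_rZ_r$. Here each $\psi_r$ is a centered function of the local Gaussians generated by $x$ alone. Each $Z_r$ is the local Gaussian of a form built from $\zeta$ and earlier atoms of this kind, so it is independent of those generated by $x$ alone.

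Run a second copy $\tilde M\zeta$ with an independent $\tilde x$ and the same $\zeta$. The factors $\psi_r$ of the two copies are centered, and independent of each other and of all the $Z_r$. So the atoms of the two copies are uncorrelated, and
\[
\|\E_xM-A\|_2^2=\tfrac1n\E_{x,\tilde x,\zeta}(M\zeta-A\zeta)^\top(\tilde M\zeta-A\zeta)\to0.\qedhere
\]
\end{proof}

\subsection{Evaluation of the covariance}
\begin{lemma}\label{lem:K}
Let $\theta,\theta'\in\cB$ and $V$ be tame, and let $\Sigma_\star=\nabla_1\nabla_2K_\star$. Then, at $(\theta,\theta')$,
\[
K-K_\star\to0,\qquad \|\nabla_1K-\nabla_1K_\star\|_1\to0,\qquad \|(\Sigma-\Sigma_\star)V\|_1\to0 .
\]
\end{lemma}
\begin{proof}
A tame element of $\cB$ can be approximated by polynomials of spectral norm at most $R+1$: truncate an approximant, and approximate the truncation by an odd polynomial. By Lemma \ref{lem:one}(a) and the same bounds for $K_\star$, we may assume that $\theta,\theta',V$ are polynomials.

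We evaluate the integrand of \eqref{eq:Kint} by Lemma \ref{lem:rule}. Define the cross matrix of two forms as $\E vv'^\top$, with the polynomials held fixed. Let $K_\star^t$ be \eqref{eq:Kstar} computed from $C_0=tI$, with its first term multiplied by $t^2$.

\emph{Forward pass.} The form of $z^k$ contains only inputs and atoms of lower layers. Its local variable is therefore a Gaussian $Z_k$, and $h^k$ has the form $c_kz^k+[\phi_k]$. The cross matrices of $z^k$ and $h^k$ are $Q_k$ and $C_k$.

\emph{Backward pass.} We claim that for $k<N$, $\beta^k$ has the form $S_kh^k+v^k$, where $v^k$ contains only atoms of layers above $k$. Let $\Lambda_k$ be the cross matrix of $v^k$, and set $v^N=0$. We drop the index $k$ in one step of the downward induction.

The local variable of $\beta^k$ is $\tau(S)(\varphi(Z)-\E\varphi(Z))+Y+X$. Here $Y$ is the local Gaussian of $Tz$, and $X$ is that of $\mathring S[\phi]+v$. The pair $(X,X')$ is independent of $(Z,Y,Z',Y')$, and $\E XX'=\rho\,\tau(\mathring S\mathring S')+\tau(\Lambda)$. The local variable of $\dot\varphi(z)\odot\beta$ is therefore
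\[
\partial_z\Psi+cY+cX+\dot\phi(Z)X=\text{constant}+(\gamma Z+cY+cX)+\chi,\qquad \chi=\Pi_2\partial_z\Psi+\dot\phi(Z)X,
\]
where we used $\E\dot\phi(Z)=0$. This also holds at $k=N$, with $X=Y=0$. Applying (P1) proves the claim at $k-1$, with $S_{k-1}$ as in \eqref{eq:bwd} and $v^{k-1}=W_k^\top(T[\phi]+cv+[\chi])$. Hence $\Lambda_{k-1}=W_k^\top M_kW_k'$, where
\begin{gather*}
M_k=cc'\Lambda+\rho\,TT'+\E(\phi\chi')T+\E(\chi\phi')T'+\E(\chi\chi')I,\\
\E(\chi\chi')=\E[\Pi_2\partial_z\Psi\,\Pi_2\partial_z\Psi']+\E(\dot\phi\dot\phi')\big(\rho\,\tau(\mathring S\mathring S')+\tau(\Lambda)\big).
\end{gather*}
The integrand of \eqref{eq:Kint} is thus $t\,\tau(S_0S_0')+\tau(\Lambda_0)+o(1)$.

\emph{Integration.} Let $K_{>k}$ be the sum of the terms of \eqref{eq:Kstar} with index above $k$. Regard it as a function of $C_k$, with all single-network quantities fixed. We claim that $\dd K_{>k}=\frac1n\Tr(\Lambda_k^\top\dd C_k)$. This is trivial for $k=N$. Price's formula and $\partial_v\Psi=\phi$ give $\dd\rho=\E(\dot\phi\dot\phi')\tau(\dd Q)$ and
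\[
\dd\,\E[\Pi_3\Psi\,\Pi_3\Psi']=\E[\Pi_2\partial_z\Psi\,\Pi_2\partial_z\Psi']\tau(\dd Q)+\E(\phi\chi')\tau(T\dd Q)+\E(\chi\phi')\tau(\dd Q\,T')+\rho\,\tau(T\dd Q\,T').
\]
At $k=N$, the terms containing $T$ or $T'$ are absent. Adding the differential of $\frac12\rho^2\tau(\mathring S\mathring S')$, multiplying by $\kappa_k$ and adding $\dd K_{>k}$, we get
\[
\dd K_{>k-1}=\tfrac1n\Tr(M_k^\top\dd Q_k)=\tfrac1n\Tr(\Lambda_{k-1}^\top\dd C_{k-1}).
\]
So $\partial_tK_\star^t=t\,\tau(S_0S_0')+\tau(\Lambda_0)$. Since $K^0_\star=0$, dominated convergence gives $K-K_\star\to0$.

\emph{Derivatives.} The last conclusion holds for all polynomial weights, and the derivatives of both functions are bounded. Finite differences therefore show that $E=\nabla_1K-\nabla_1K_\star$ satisfies $\langle E,A\rangle\to0$ for every polynomial $A$.

By the proof of Lemma \ref{lem:one}(a), $\nabla_1K$ is an integral of finitely many expected words, which are bounded in $\|\cdot\|_2$. Each is asymptotically a polynomial by Lemma \ref{lem:rule}, and so is $\nabla_1K_\star$. Dominated convergence gives $\langle E,E\rangle\to0$. The same argument applies to $E=(\Sigma-\Sigma_\star)V$.
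\end{proof}

\subsection{Conclusion of the proof}
The alternative process is defined conditionally on $\theta(0),\theta(1)$. Theorem \ref{thm:main} and Lemma \ref{lem:comp} hold for all deterministic sequences, so they apply conditionally. Let $\sigma>0$. We show by induction on $T$ that the DMF process is tame up to time $T$, and that it is coupled to the alternative process as in Lemma \ref{lem:comp}.

Suppose that this holds at $T-1$. The algorithm is spectral, so $\theta_\star(T)$ is tame. Hence the limits \eqref{eq:klim} exist at time $T$. By the coupling and Lemma \ref{lem:K}, they are also the limits of the kernels \eqref{eq:k1}. Consequently $V_\omega$ converges to its DMF value.

The difference $b$ between the two vectors $B_\theta(\cdot,T)$ is bounded and satisfies $V_\theta b\to0$. So $\sum_\mu b_\mu f(\theta_\star(\mu),x)$ has vanishing variance. By the Cauchy--Schwarz inequality, $\|\sum_\mu b_\mu\nabla_1K(\theta_\star(T),\theta_\star(\mu))\|_1\to0$.

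Each block of $\sC_\star$ is a finite sum of maps $V\mapsto AVB$, $V\mapsto AV^\top B$ and $V\mapsto A\langle B,V\rangle$. Here $A,B$ are products of weights, and the coefficients converge. So $\sigma^2I\preceq\sC_\star\preceq CI$, and $\sC_\star$ preserves tameness. Approximating $1/s$ and $\sqrt s$ by polynomials on $[\sigma^2,C]$ shows that the inverses and $\sS_\star^{1/2}$ in \eqref{eq:seq} preserve it as well. Thus $q_\star(T)$ and $U_{\star,T}$ are tame.

Since $K_\star$ is a smooth covariance function, the DMF process has a representation \eqref{eq:alt}. It is therefore a noisy process, and $q_\star-e_\star=\sC_\star U_{\star,T}$. By Lemma \ref{lem:K} and the comparison of the kernels above, it satisfies \eqref{eq:match}; the errors are bounded in $L^2$, so they vanish in mean. Lemma \ref{lem:comp} completes the induction. Together with Theorem \ref{thm:main}, this proves (a).

Normalized traces of products are Lipschitz on $\cB$ for $\|\cdot\|_2$, and they converge for tame weights. This gives (b) for $\sigma>0$. By Lemma \ref{lem:stab}(b), each quantity in (b) at noise level $\sigma$ approaches its noiseless value under $\lim_{\sigma\to0}\limsup_n$. So its limits form a Cauchy family as $\sigma\to0$, and the noiseless quantity converges to their limit.\qed

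\end{document}
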